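# Beyond 1 − 1/e in Budget-constrained, Capacitated Hub Location: A First-order Optimal Guarantee for Small Demand Shares

Claude

*Autonomous unpublished manuscript*

We study the hub location model of Bollapragada, Li and Rao, in which capacitated hubs are bought under a budget and demand is assigned after one of an explicit list of scenarios occurs. Say that an instance has *demand share* $\sigma>0$ if every building with demand has expected demand, capped at the largest hub capacity, of at least $\sigma$ times that capacity. For each fixed $\sigma$ we give a randomized polynomial-time algorithm whose expected coverage exceeds the fraction $1-\frac1e$ of the optimum by a positive constant. As $\sigma\to0$, the guarantee is $1-\frac1e+(1-o(1))\frac{\sigma}{e}$, for any number of scenarios, any hub types and any line-of-sight matrix. We also show that exceeding $1-\frac1e+\frac\sigma e$ by a constant is NP-hard, even with two scenarios and one hub type. Thus the best possible ratio is determined to first order in $\sigma$. The constants are very small, and the result is theoretical.

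(*Hub location; capacitated coverage; stochastic programming; randomized rounding; hardness of approximation.*)

---

## 1. Introduction

A fixed-wireless provider installs rooftop hubs before it knows its demand, and assigns demand to hubs afterwards. Bollapragada, Li and Rao (2006) formulated this as a two-level stochastic program, **L1**. Their main result (Theorem 9) is a data-dependent guarantee for a greedy heuristic. It has the form $1-\frac1e$ times a factor that is at most one.

General results on submodular maximization now give the full ratio $1-\frac1e$ for **L1**, and no larger constant holds on all instances unless P = NP. A better guarantee must therefore depend on the data. We use one number, the demand share $\sigma$, which compares the smallest customer with the largest hub. It is positive on every instance. It places no bound on the number of scenarios, on how many buildings a hub sees, or on how many hubs see a building.

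The contributions are:

1. A randomized algorithm, polynomial for each fixed $\sigma$, whose expected ratio is strictly above $1-\frac1e$. For sufficiently small $\sigma$ the ratio is at least
$$1-\frac{1-\sigma}{e}-12\,\sigma^{1+1/210}.$$
2. A proof that, for fixed $\sigma<1$, it is NP-hard to exceed $1-\frac{1-\sigma}{e}$ by a constant. Hence both the linear dependence on $\sigma$ and the coefficient $\frac1e$ are best possible as $\sigma\to0$.
3. An analysis of the second-level decision as a source of extra coverage. If buildings are served by similar hubs in all scenarios, correlated sampling of hubs gains over independent sampling. If they are not, reassigning demand gains.

The exponent of the running time depends on $\sigma$, and the numerical gain is negligible at practical values of $\sigma$. We report no computational experiments.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the algorithm and its guarantee, Section 5 proves the hardness result, and Section 6 concludes.

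## 2. Literature Review

Coverage in **L1** is a monotone submodular function of the installed hubs. For such functions under a budget, Sviridenko (2004) obtained $1-\frac1e$, extending Khuller, Moss and Naor (1999). Ene and Nguyen (2016) reduced problems with repeated items to this setting. Feldman, Nutov and Shoham (2020), Kulik, Schwartz and Shachnai (2021) and Jiang *et al* (2026) lowered the running time. Baliga, Xie and Byju (2026) showed that taking the better of the two usual greedy rules has ratio about $0.42944$ for general submodular functions. Feige (1998) proved that $1-\frac1e$ is optimal for maximum coverage.

Larger ratios are known under additional structure. Ageev and Sviridenko (2004) assume that each element lies in few sets, and Barman *et al* (2022) let each element count several times. Two papers are closest to ours.

- Badanidiyuru, Kleinberg and Lee (2012) obtain $1-(1-1/r)^r$ for unit-cost sets of size at most $r$. This corresponds to one scenario, with $\sigma=1/r$ and a gain of about $\frac{\sigma}{2e}$.
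- Bhore, Chan and Manurangsi (2026) exceed $1-\frac1e$ for budgeted coverage with linear 2-shallow cell complexity, which includes sets of bounded size.

A lower bound on the demand share implies none of these conditions.

Our ratio resembles the ratio $1-c/e$ of Sviridenko, Vondrák and Ward (2017) for functions of curvature $c$, and our hardness proof uses their device of adding an almost linear term. Their algorithmic result gives no gain here. The curvature can be $1$ even when $\sigma=1$, because a second hub on a building may be useless.

We borrow three further ideas. Enumeration followed by randomized rounding is used as in Kulik, Shachnai and Tamir (2013). Lemma 4 is motivated by the square-root advantage that Barak *et al* (2015) found for constraint satisfaction problems of bounded degree. Its truncation step is in the spirit of Haagerup and Musat (2007). The only external theorem we use is the hardness result stated in Section 5.

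## 3. Problem Modeling

There are finitely many buildings and hub types, and a budget $R$. An *option* $j$ is a building together with a hub type. It has cost $c_j>0$ and capacity $D_j>0$, and may be installed any number of times. An arbitrary 0–1 matrix, representing range and line of sight, says which buildings each option *sees*. Let $D_{\max}$ be the largest capacity.

The scenarios $\omega$ are listed explicitly, with probabilities $p_\omega$ and demands $d_{b\omega}\ge0$ at the buildings $b$. As in Property 2 of Bollapragada *et al*, several periods are handled by treating each period–scenario pair as a scenario.

A *request* is a pair $i=(b,\omega)$ with $d_{b\omega}>0$. We write $b(i)=b$, $d_i=d_{b\omega}$, $p_i=p_\omega$ and $w_i=p_id_i$. Let $I_\omega$ be the set of requests in scenario $\omega$. The expected coverage of a vector $X\ge0$ of installed hubs is

$$cg(X)=\max_{z\ge 0}\Big\{\sum_{i,j}p_iz_{ij}\ :\ \sum_jz_{ij}\le d_i\ \ \forall i,\quad \sum_{i\in I_\omega}z_{ij}\le D_jX_j\ \ \forall j,\omega\Big\},$$

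where $z_{ij}=0$ unless $j$ sees $b(i)$. Problem **L1** maximizes $cg(X)$ over integer $X\geq 0$ with $c(X)=\sum_jc_jX_j\le R$. Its optimal value is $cg(\mathrm{OPT})$.

The instance has **demand share** $\sigma\in(0,1]$ if every building with at least one request satisfies

$$\bar d_b\equiv\sum_\omega p_\omega\min\{d_{b\omega},D_{\max}\}\ \ge\ \sigma D_{\max}. \tag{1}$$

A building may have no demand in most scenarios, and demands may be correlated arbitrarily. An instance with share $\sigma$ also has every smaller share. Throughout, $\alpha=1-\frac1e$ and $0^0=1$.

## 4. Solution Approach and Analysis

### 4.1 Model Properties

**Property 1** *The function $cg$ is nondecreasing, concave and subadditive. Suppose that $a_{ij}\in[0,1]$ vanishes unless $j$ sees $b(i)$, and that $\sum_{i\in I_\omega}d_ia_{ij}\le D_j$ for all $j,\omega$. Then every integer $X\ge0$ satisfies*

$$cg(X)\ge\sum_iw_i\min\Big\{1,\sum_ja_{ij}X_j\Big\}\ge\sum_iw_i\Big(1-\prod_j(1-a_{ij})^{X_j}\Big).$$

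**Proof.** Monotonicity and concavity hold because $X$ enters a linear program only through its right-hand side. For subadditivity, divide the flow of each option between two summands in proportion to their capacities. For the first inequality, let each installed copy of $j$ offer $d_ia_{ij}$ to request $i$, and discard any surplus. The second follows from $\prod_k(1-t_k)\ge1-\sum_k t_k$ for $t_k\in[0,1]$. ■

If the $X_j$ are independent Poisson variables with means $x_j$, and $\mathbf 1_j$ is a unit vector, then

$$E\prod_j(1-t_j)^{X_j}=e^{-\sum_jx_jt_j},\qquad E[X_jh(X)]=x_j\,E\,h(X+\mathbf 1_j). \tag{2}$$

We also use $1-e^{-t}\ge\alpha t$ for $t\in[0,1]$.

### 4.2 A Sampling Algorithm for Hub Location

Let $n=\lceil1/\sigma\rceil$. Enumerate all affordable multisets $Y$ of at most $n^8$ hubs, and record each as a candidate solution.

For each $Y$, consider every hub cost $c^*$ with $B\equiv R-c(Y)-n^6c^*\ge0$. Treat each hub of $Y$ as a separate option, called a *seed*, with $x_j=1$. The original options of cost at most $c^*$ are called *free*. Over the seeds and free options, solve

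$$
\begin{aligned}
[\mathbf{LP}]:\quad W=\max\ &\sum_{i,j}w_iy_{ij}\\
\text{s.t. }&0\le y_{ij}\le x_j,\qquad \sum_jy_{ij}\le1,\qquad\sum_{i\in I_\omega}d_iy_{ij}\le D_jx_j,\\
&\sum_{j\text{ free}}c_jx_j\le(1-n^{-2})B,\qquad x\ge 0,
\end{aligned}
$$

with $y_{ij}=0$ unless $j$ sees $b(i)$. Delete the options with $x_j=0$, and put

$$a_{ij}=y_{ij}/x_j,\qquad \ell_i=\sum_jx_ja_{ij}\le1.$$

Then $W=\sum_iw_i\ell_i$, and Property 1 applies to $a$.

On the free options let $\mu_j=\min\{x_j,1\}/4$ and $\langle f,g\rangle=\sum_j\mu_jf_jg_j$, with norm $\|\cdot\|$. Write $a_i$ for the vector $(a_{ij})_{j\text{ free}}$. A symmetric *kernel* $P(j,l)$ acts by $(Pf)_j=\sum_l\mu_lP(j,l)f_l$. Products, inverses and the order $\preceq$ refer to these operators. Define

$$\|P\|_*=\max\Big\{\max_{j,l}|P(j,l)|,\ \ \max_j\|P(j,\cdot)\|,\ \ \|P\|_{\rm op}\Big\}.$$

Each solution of **LP** produces two more candidates.

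**Plan 1:** Install the seeds. Independently for each free $j$, install a Poisson number of copies with mean $x_j$.

**Plan 2:** Draw independent Poisson variables $N_j$ and $N_j'$ with mean $\mu_j$ for each free $j$. Let $u_i=\prod_{j\text{ free}}(1-a_{ij})^{N_j}e^{\mu_ja_{ij}}$. Choose, as a function of $N$, a kernel $P$ that maximizes

$$\sum_iw_ie^{-\ell_i}u_i\langle a_i,Pa_i\rangle\quad\text{subject to }\|P\|_*\le1.$$

Define $\eta_j\ge-1$ by

$$1+\eta_j=\prod_l\big(1-\tfrac18P(j,l)\big)^{N_l'}\,e^{\mu_lP(j,l)/8}.$$

Given $N$ and $N'$, draw independent Poisson variables $N_j''$ with means $x_j-2\mu_j+\mu_j\eta_j\geq 0$. Install the seeds and $N_j+N_j'+N_j''$ copies of each free $j$.

The algorithm returns the best candidate that respects the budget. We write PLAN1 and PLAN2 for the two samples before the budget is checked.

The choice of $P$ is a semidefinite program. It can be solved, and the samples drawn, with exponentially small error in polynomial time. The slack in the proof of Theorem 5 absorbs this error, so we ignore it. The total time is the input size raised to the power $O(\sigma^{-8})$.

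### 4.3 Analysis of the Algorithm

#### 4.3.1 Preliminary Results

The next three lemmas are proved in Appendix A. The first shows that the budget check loses little.

**Lemma 2** *Either an optimal solution is among the multisets $Y$, or some pair $(Y,c^*)$ gives $W\ge(1-2n^{-2})\,cg(\mathrm{OPT})$. For every pair, the sample $X$ of either plan satisfies*

$$E\big[cg(X)\,\mathbf 1\{c(X)>R\}\big]\le22\,n^{-2}cg(\mathrm{OPT}).$$

The second lemma measures the value of reassignment. Each hub withholds some capacity from the assignment $a$, and offers about $s_{ij}$ to request $i$ out of what that assignment leaves uncovered.

**Lemma 3** *Let $s_{ij}\ge0$ vanish unless $j$ sees $b(i)$, and let $J_b$ be a set of options for each building $b$. Suppose that $\beta,\gamma,\tau>0$ and $\psi\le1$ satisfy, for all $i,j,l,\omega$:*

*(a) $s_{ij}\le\beta d_i$ and $\sum_jx_js_{ij}\le\beta d_i$;*

*(b) $\tau+\sum_{i\in I_\omega}s_{ij}/D_j\le\psi$;*

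*(c) $\sum_{i\in I_\omega:\ l\in J_{b(i)}}s_{ij}a_{il}\le\gamma\tau D_j$.*

*Put $\Sigma=\sum_{i,j}p_ix_js_{ij}$, $\ k_i=\sum_{l\notin J_{b(i)}}x_la_{il}$ and $\lambda=\min\{\alpha,e^{\psi-1}\}$. Then*

$$E\,cg(\mathrm{PLAN1})\ge\alpha W-\lambda(\Sigma+\tau W)+\sum_{i,j}p_ix_js_{ij}\big(e^{-k_i}-a_{ij}-\gamma-4\beta\big).$$

The third lemma measures the value of correlated sampling. The vectors $f_b$ appear only in the analysis.

**Lemma 4** *Let $K\ge1$. For each building $b$, let $f_b$ be a vector on the free options with entries in $[0,1]$. Suppose that $\sum_j\mu_jf_{bj}\le1$ for all $b$ and $\sum_bf_{bj}\le K$ for all $j$. Then*

$$E\,cg(\mathrm{PLAN2})\ge\alpha W+\frac{10^{-6}}{\sqrt K}\sum_iw_i\langle a_i,f_{b(i)}\rangle^3 .$$

#### 4.3.2 Performance Guarantee

**Theorem 5** *Let $0<\epsilon\le1/100$ and $0<\sigma\le\epsilon^{210}$. On every instance of* **L1** *with demand share $\sigma$, the algorithm returns a feasible $X$ with*

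$$E\,cg(X)\ \ge\ \Big(1-\frac1e+\Big(\frac1e-12\epsilon\Big)\sigma\Big)\,cg(\mathrm{OPT}).$$

Theorem 5 follows from Lemma 2 and the next lemma, because the total loss in Lemma 2 is at most $24\sigma^2cg(\mathrm{OPT})$ and $24\sigma^2<\epsilon\sigma/2$.

**Lemma 6** *Under the hypotheses of Theorem 5, for every solution of* **LP***, one of the two plans has expected coverage at least $\big(\alpha+(\frac1e-11\epsilon)\sigma\big)W$.*

**Proof.** Let $G_i$ consist of the seeds and the options with $a_{ij}\le\epsilon^4$, and put $g_i=\sum_{j\in G_i}x_ja_{ij}$. Call request $i$ *smooth* if $\ell_i\le\frac12$ or $g_i\ge\epsilon$, and *sharp* otherwise. There are four cases. In the first three, the gain over $\alpha W$ is at least $\sigma W$.

**Case 1: $\sum_{i\text{ smooth}}w_i\ell_i\ge\epsilon W$.** Use the assignment of Property 1 in Plan 1. By (2), and since $1-a_{ij}\le e^{-a_{ij}}$ for seeds, the expected covered fraction of request $i$ is at least $1-e^{-\ell_i}\ge\alpha\ell_i$. If $\ell_i\le\frac12$, it is at least $(\alpha+0.15)\ell_i$.

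Suppose instead that $g_i\ge\epsilon$. The variable $Z=\sum_{j\in G_i}a_{ij}X_j$ has mean $g_i\le1$ and variance at most $\epsilon^4g_i$. Therefore

$$E(1-Z)^+\le1-g_i+\tfrac12\epsilon^2\sqrt{g_i}\le e^{-g_i}-g_i^2/6 .$$

The uncovered fraction is at most $(1-Z)^+\prod_{j\notin G_i}(1-a_{ij})^{X_j}$, whose mean is at most $e^{-\ell_i}-\epsilon^2/(6e)$.

Thus every smooth request gains at least $\epsilon^2w_i\ell_i/17$. The total gain is at least $\epsilon^3W/17\ge\sigma W$.

**Notation for the remaining cases.** Assume that Case 1 fails. For free $j$, let $W_{bj}$ be the sum of $w_ia_{ij}$ over the sharp requests of building $b$. For seeds put $W_{bj}=0$. The *mass* of the pair $(b,j)$ is $x_jW_{bj}$, and $W_b=\sum_jx_jW_{bj}$.

Two facts about a sharp request $i$ will be used. First, the seeds contribute less than $\epsilon<2\epsilon\ell_i$ to $\ell_i$, so the free options contribute at least $\frac13$. Second, any set of options contributing at least $\epsilon$ to $\ell_i$ contains an option $l$ with $a_{il}>\epsilon^4$, and hence with

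$$d_i\le\epsilon^{-4}D_l. \tag{3}$$

These facts and the capacity constraints give

$$\sum_bW_b\ge(1-3\epsilon)W,\qquad\sum_bW_{bj}\le D_j,\qquad W_{bj}\le\bar d_b,\qquad W_b\le\epsilon^{-4}\bar d_b, \tag{4}$$

$$W_{bj}\le\sum_{i\text{ sharp},\ b(i)=b}w_i\le3W_b. \tag{5}$$

Call $b$ *light* if $W_b\le\epsilon\bar d_b$, and *heavy* otherwise. By (1), a heavy building has $W_b>\epsilon\sigma D_{\max}$. Put $\delta=\epsilon^{16}$. For heavy $b$, make the following definitions.

- The pair $(b,j)$ is *concentrated* if $W_{bj}>\delta W_b$.
- $D_b^*$ is the smallest capacity such that the pairs $(b,j)$ with $D_j\le D_b^*$ have mass at least $4\epsilon W_b$.
- The building is *fine* if $D_b^*\le\epsilon^{10}D_{\max}$, and *coarse* otherwise.

A pair $(b,j)$ is *usable* if $b$ is light, or if $b$ is heavy, the pair is not concentrated, and $D_j\ge D_b^*$.

**Case 2: the concentrated pairs have mass at least $\epsilon W$.** Put $f_{bj}=\delta$ on concentrated pairs and $f_{bj}=0$ elsewhere. On these pairs $f_{bj}\le W_{bj}/W_b$. So by (4), Lemma 4 applies with $K=1/(\epsilon\sigma)$.

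A concentrated pair has $x_j\le1/\delta$, and thus $\mu_j\ge\delta x_j/4$. It follows that

$$\sum_{i\text{ sharp}}w_i\langle a_i,f_{b(i)}\rangle\ge\delta^2\epsilon W/4 .$$

Also $\sum_{i\text{ sharp}}w_i\le2W$. By Hölder's inequality, Plan 2 gains at least

$$10^{-6}\sqrt{\epsilon\sigma}\;\delta^6\epsilon^3\,W/256\ \ge\ \sigma W,$$

where the last step uses $\sigma\le\epsilon^{210}$ and $\epsilon\le1/100$.

**Case 3: the usable pairs at fine buildings have mass at least $\epsilon W$.** For fine $b$, let $J_b=\{l:D_l\le D_b^*\}$. For other buildings let $J_b=\emptyset$. For fine $b$, let $T_b$ be the set of its sharp requests with $\sum_{l\in J_b}x_la_{il}\ge\epsilon$. By the definition of $D_b^*$ and (5),

$$4\epsilon W_b\le\sum_{i\in T_b}w_i+3\epsilon W_b,\qquad\text{so}\qquad\sum_{i\in T_b}w_i\ge\epsilon W_b .$$

Each $i\in T_b$ has $k_i\le1-\epsilon$, and $d_i\le\epsilon^6D_{\max}$ by (3).

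Take $\beta=10\sigma\epsilon^{-3}$, $\gamma=\epsilon^8$, $\tau=\beta\epsilon^8$ and $\psi=\epsilon/2$. For fine $b$, usable $(b,j)$ and $i\in T_b$, put

$$s_{ij}=\beta d_iW_{bj}/W_b .$$

All other $s_{ij}$ are zero. Condition (a) of Lemma 3 is immediate. Condition (b) holds because

$$\sum_{i\in I_\omega}s_{ij}\le\beta\,\frac{\epsilon^6D_{\max}}{\epsilon\sigma D_{\max}}\,D_j=10\epsilon^2D_j .$$

In (c), a nonzero term forces $D_l\le D_b^*\le D_j$. The sum is therefore at most $\beta\delta D_l\le\gamma\tau D_j$.

We have $\Sigma\ge\beta\epsilon^2W$. Moreover,

$$\sum_{i,j}p_ix_js_{ij}a_{ij}\le\beta\sum_{b\text{ fine}}\ \sum_{j:\,(b,j)\text{ usable}}x_jW_{bj}^2/W_b\le\beta\delta W .$$

Lemma 3 now gives a gain of at least

$$\Sigma\big(e^{\epsilon-1}-e^{\epsilon/2-1}-\epsilon^8-4\beta\big)-2\beta\epsilon^8W\ \ge\ \beta\big(\epsilon^3/7-2\epsilon^8\big)W\ \ge\ \sigma W .$$

**Case 4: none of the above.** Pairs at heavy buildings with $D_j<D_b^*$ have mass at most $4\epsilon W$. By (4) and the failure of Cases 2 and 3, the usable pairs at light and coarse buildings have mass at least $(1-9\epsilon)W$. For these pairs, and for every request $i$ of $b$, put

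$$s_{ij}=(1-\epsilon)\,\sigma\,W_{bj}\,\frac{\min\{d_i,D_{\max}\}}{\bar d_b}.$$

All other $s_{ij}$ are zero. Then $(1-10\epsilon)\sigma W\le\Sigma\le\sigma W$.

Let $J_b$ contain all options if $b$ is coarse, and none otherwise. Take $\beta=\sigma\epsilon^{-4}$, $\gamma=\epsilon$, $\tau=\epsilon\sigma$ and $\psi=1$. Condition (a) follows from (4). By (1), $s_{ij}\le(1-\epsilon)W_{bj}$, which gives (b).

Only coarse buildings contribute to (c). A nonzero term there has $s_{ij}\le\sigma\epsilon^{12}d_i$ and $D_j>\epsilon^{10}D_{\max}$. The sum is therefore at most $\sigma\epsilon^{12}D_{\max}\le\gamma\tau D_j$.

It remains to bound the terms $k_i+a_{ij}$. Let $L_b=\sum_{i:\,b(i)=b}w_i\ell_i$, so that $\sum_bL_b=W$. For light $b$ we have $k_i=\ell_i$, and (5) gives

$$\sum_{i:\,b(i)=b}\ \sum_jp_ix_js_{ij}(k_i+a_{ij})\le\frac{\sigma}{\bar d_b}\Big(W_b+\max_jW_{bj}\Big)L_b\le4\epsilon\sigma L_b .$$

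For coarse $b$ we have $k_i=0$, and the same sum is at most $\sigma\delta W_bL_b/\bar d_b\le\epsilon\sigma L_b$. Since $e^{-k_i}\ge1-k_i$ and $4\beta\le\epsilon$, Lemma 3 yields

$$E\,cg(\mathrm{PLAN1})\ge\alpha W-\alpha(\Sigma+\epsilon\sigma W)+(1-2\epsilon)\Sigma-4\epsilon\sigma W\ge\alpha W+\Big(\frac1e-11\epsilon\Big)\sigma W .\qquad■$$

**Corollary 7** *Let $\sigma_0=10^{-420}$. For each fixed $\sigma\in(0,1]$, instances with demand share $\sigma$ admit a randomized polynomial-time algorithm with expected ratio at least $1-\frac1e+\frac15\min\{\sigma,\sigma_0\}$. For $\sigma\le\sigma_0$, the ratio is at least $1-\frac{1-\sigma}{e}-12\sigma^{1+1/210}$.*

**Proof.** For the first claim, run the algorithm with share $\min\{\sigma,\sigma_0\}$ and take $\epsilon=1/100$. For the second, take $\epsilon=\sigma^{1/210}$. ■

## 5. Limits of Approximation

We use the theorem of Feige (1998), in the regular form given by Feige, Lovász and Tetali (2004). For every fixed $\zeta>0$, given a family of $s$-element subsets of a universe of size $ms$, it is NP-hard to distinguish between these cases:

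- (Yes) Some $m$ of the sets partition the universe.
- (No) Any $m$ of the sets cover at most $(\alpha+\zeta)ms$ elements.

**Theorem 8** *Fix $\sigma\in(0,1)$ and $\zeta>0$. Unless P = NP, no polynomial-time algorithm has ratio $1-\frac{1-\sigma}{e}+\zeta$ on instances with demand share $\sigma$. The same holds for the expected ratio of randomized algorithms unless NP = RP. One hub type and two scenarios suffice.*

**Proof.** By increasing $\sigma$ and decreasing $\zeta$ slightly, we may take $\sigma$ rational. Start from a set system as above with error $\zeta/2$. We may assume that each element lies in some set.

Create one building for each set and one for each element. A hub on a set building sees the elements of that set. A hub on an element building sees only that building, so it can be moved to a set containing the element without loss. Hubs have cost $1$ and capacity $s$, and $R=m$.

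Set buildings have no demand. With probability $1-\sigma$ every element has demand $1$, and with probability $\sigma$ every element has demand $s$. Thus (1) holds.

In the Yes case, the partition covers $ms$ units in both scenarios. In the No case, every solution has expected coverage at most

$$\big((1-\sigma)(\alpha+\zeta/2)+\sigma\big)ms\le\Big(1-\frac{1-\sigma}{e}+\frac\zeta2\Big)ms .$$

An algorithm with the stated ratio exceeds this bound in the Yes case. If it is randomized, it does so with probability at least $\zeta/2$, because coverage never exceeds $ms$. ■

If scenarios must be equally likely, the two scenarios can be repeated in the required proportion.

## 6. Summary

Let $\rho(\sigma)$ be the supremum of the expected ratios achievable in randomized polynomial time for **L1** with demand share $\sigma$. We proved that $\rho(\sigma)>1-\frac1e$ for every $\sigma>0$. Unless NP = RP, Corollary 7 and Theorem 8 also give

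$$\rho(\sigma)=1-\frac1e+\frac\sigma e-O\big(\sigma^{1+1/210}\big)\qquad(\sigma\to0).$$

Three questions remain open: (i) whether $\rho(\sigma)=1-\frac{1-\sigma}{e}$ exactly for small $\sigma$; (ii) how large $\rho(\sigma)$ is at moderate $\sigma$; and (iii) whether the same guarantee can be reached with a running-time exponent independent of $\sigma$.

## A. Appendix: Proof of Results

We first record some facts about kernels. For a symmetric kernel $Q$ and $t\ge0$:

**(K1)** If $|Q(j,l)|\le t$ and $\sum_l\mu_l|Q(j,l)|\le t$ for all $j,l$, then $\|Q\|_*\le t$.

**(K2)** If $0\preceq Q\preceq t\,\mathrm{Id}$ and $Q(j,j)\le t$ for all $j$, then $\|Q\|_*\le t$.

Fact (K1) follows from the Schur test. Fact (K2) follows from Cauchy–Schwarz and $\|Q(j,\cdot)\|^2=Q^2(j,j)\le tQ(j,j)$.

In Plan 2, define $u_i'$ from $N'$ as $u_i$ is defined from $N$. Both have mean $1$ and are at most $e^{1/4}$. Conditionally on $N$, (2) gives

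$$E\eta_j=0,\qquad E[u_i'\eta_j]=e^{(Pa_i)_j/8}-1,\qquad C(j,l)\equiv E[\eta_j\eta_l]=e^{P^2(j,l)/64}-1. \tag{6}$$

By (K2), $\|P^2\|_*\le1$. For $|t|\le1$ we have $0\le e^t-1-t\le t^2$. So (K1) applies to $C-P^2/64$ with bound $64^{-2}$, and

$$\|C\|_*\le1/32. \tag{7}$$

**Proof of Lemma 2:** Suppose that an optimal solution has more than $n^8$ hubs, and fix an optimal assignment for it. Take its $n^8$ most expensive hubs, and let $c^*$ be the least cost among them. Remove the $n^6$ of these with the smallest expected loads, and let $Y$ be the rest of them.

The removal loses at most $n^{-2}cg(\mathrm{OPT})$. The remaining hubs outside $Y$ cost at most $c^*$ each and at most $B$ in total. Multiplying their numbers, and all flows, by $1-n^{-2}$ gives a feasible solution of **LP**. This proves the first claim.

In both plans $EX_j=x_j$. Let $V=\sum_{j\text{ free}}x_jc_j^2\le c^*B$. In Plan 1, $c(X)$ has variance $V$. In Plan 2, $c(X)-Ec(X)$ is the sum of four terms:

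- the centered cost of $N$;
- the centered cost of $N'$;
- the term $\langle c,\eta\rangle$;
- the conditionally centered cost of $N''$.

Each has second moment at most $V$, the third by (7). Hence $\mathrm{Var}\,c(X)\le16c^*B$ in both plans.

The slack satisfies $R-Ec(X)\ge n^{-2}B+n^6c^*\ge2n^2\sqrt{c^*B}$. Chebyshev's inequality gives $\Pr[c(X)>R]\le4n^{-4}$. (If $B=0$, the cost is deterministic and within budget.)

Every installed hub is affordable on its own, so next-fit packing divides $X$ into at most $1+2c(X)/R$ affordable parts. By subadditivity, $cg(X)\le(1+2c(X)/R)\,cg(\mathrm{OPT})$. The root mean square of $c(X)$ is at most $5R$, so that of $cg(X)$ is at most $11\,cg(\mathrm{OPT})$. Cauchy–Schwarz completes the proof. ■

**Proof of Lemma 3:** Since $cg$ is concave, replacing each seed by a Poisson number of copies with mean $1$ cannot increase the expected coverage. So assume that all $X_j$ are independent Poisson variables with means $x_j$.

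Fix a scenario $\omega$, and let $i$ range over $I_\omega$. Put

$$r_j=\sum_is_{ij},\qquad\psi_j=\tau+\frac{r_j}{D_j},\qquad a_{ij}'=(1-\psi_j)a_{ij},\qquad\ell_i'=\sum_jx_ja_{ij}',\qquad U_i=\prod_j(1-a_{ij}')^{X_j}.$$

*First assignment.* As in Property 1, we can serve $d_i(1-U_i)$ of each request while using at most $(1-\psi_j)D_j$ of each installed copy of $j$. The expected amount served is $\sum_id_i(1-e^{-\ell_i'})$.

Write $\ell_i'=(1-t)\ell_i$ with $0\le t\le\psi$. By concavity,

$$1-e^{-\ell_i'}\ge\ell_i(1-e^{t-1})\ge\alpha\ell_i-e^{\psi-1}(\ell_i-\ell_i').$$

Also $1-e^{-\ell_i'}\ge\alpha\ell_i-\alpha(\ell_i-\ell_i')$. The capacity constraints give

$$\sum_id_i(\ell_i-\ell_i')\le\tau\sum_id_i\ell_i+\sum_jx_jr_j .$$

Averaged over scenarios, the first assignment therefore covers at least $\alpha W-\lambda(\Sigma+\tau W)$.

*Second assignment.* Let $h_i=\exp\big(\sum_{l\in J_{b(i)}}x_la_{il}'\big)\le e$. Each installed copy of $j$ offers $s_{ij}h_iU_i$ to request $i$, for a total of $Z_j=\sum_is_{ij}h_iU_i$. By (2), the expected total offer is

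$$\sum_jE[X_jZ_j]=\sum_{i,j}x_js_{ij}(1-a_{ij}')h_ie^{-\ell_i'}\ge\sum_{i,j}x_js_{ij}\big(e^{-k_i}-a_{ij}\big).$$

To make these offers feasible, we discard the excess over the spare capacity $\psi_jD_j$ at each hub, and the excess over the unmet demand $d_iU_i$ at each request. Both estimates use $(z-t)^+\le z^2/(4t)$ for $t>0$.

For the hubs, put $V_i=h_i\prod_{l\in J_{b(i)}}(1-a_{il}')^{X_l}$ and $\tilde Z_j=\sum_is_{ij}V_i$. Then $Z_j(X+\mathbf 1_j)\le\tilde Z_j(X)$ and $E\tilde Z_j=r_j$. By (2) and $e^t-1\le2t$ on $[0,1]$,

$$\mathrm{Cov}(V_i,V_{i'})\le2\sum_{l\in J_{b(i)}\cap J_{b(i')}}x_la_{il}a_{i'l}.$$

Condition (c) and $\ell_i\le1$ now give

$$\mathrm{Var}\,\tilde Z_j\le2\sum_lx_l\Big(\sum_{i:\,l\in J_{b(i)}}s_{ij}a_{il}\Big)^2\le2\gamma\tau D_jr_j .$$

The expected excess at all copies of $j$ is thus at most $x_jE(\tilde Z_j-r_j-\tau D_j)^+\le\gamma x_jr_j$.

The excess at request $i$ is at most $\big(e\sum_jX_js_{ij}-d_i\big)^+$. By (a), its mean is at most

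$$\frac{e^2}{4d_i}\Big[\Big(\sum_jx_js_{ij}\Big)^2+\sum_jx_js_{ij}^2\Big]\le4\beta\sum_jx_js_{ij}.$$

Subtracting both excesses and averaging over scenarios proves the lemma. ■

**Proof of Lemma 4:** Put $\bar w_i=w_ie^{-\ell_i}$ and $q_i(Q)=\langle a_i,Qa_i\rangle$. For a kernel $Q$ depending on $N$, define

$$\mathcal G(Q)=E\sum_i\bar w_iu_iq_i(Q).$$

Let $\mathcal G^*=\mathcal G(P)$ for the kernel $P$ chosen by Plan 2, and let $\Gamma=\max\{\sum_i\bar w_iq_i(Q):\|Q\|_*\le1\}$. Constant kernels are allowed in Plan 2 and $Eu_i=1$, so $\Gamma\le\mathcal G^*$.

*Step 1: Plan 2 gains at least $\mathcal G^*/16$.* Let $z_i=\langle a_i,\eta\rangle\ge-\frac14$. Given $N$ and $N'$, the mean of $\prod_j(1-a_{ij})^{X_j}$ is at most

$$e^{-\ell_i}u_iu_i'e^{-z_i}\le e^{-\ell_i}\big(u_iu_i'(1-z_i)+2z_i^2\big).$$

By (6), $E[u_i'z_i\mid N]\ge q_i(P)/8$ and $E[z_i^2\mid N]=q_i(C)$. Property 1 and (7) give

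$$E\,cg(\mathrm{PLAN2})\ge\alpha W+\mathcal G^*/8-\Gamma/16\ge\alpha W+\mathcal G^*/16 .$$

It remains to bound $\mathcal G^*$ from below. We build a kernel $\Phi$ with large $\mathcal G(\Phi)$ and then truncate it.

*Step 2: construction of $\Phi$.* Let $o(j,l)=\sum_bf_{bj}f_{bl}$. By (K1), $\|o/K\|_*\le1$. Number the free options $r=1,2,\dots$, and put $\xi_r=\mathbf 1\{N_r=0\}-e^{-\mu_r}$. These variables are independent, with $|\xi_r|\le1$, $E\xi_r=0$ and $E\xi_r^2\le\mu_r$.

Starting from $\Phi_0=0$, define

$$A_r=\{j:\ o(j,r)\le\sqrt K,\ \ \|\Phi_{r-1}(j,\cdot)\|\le3\},\qquad f_b^r=f_b\mathbf 1_{A_r},$$

$$H_r(j,l)=\sum_bf_{br}f^r_{bj}f^r_{bl},\qquad S_r=H_r(\mathrm{Id}+H_r)^{-1},\qquad\Phi_r=\Phi_{r-1}+\xi_rS_r/\sqrt K .$$

Let $\Phi$ be the last of the $\Phi_r$. Note that $S_r$ depends only on $N_1,\dots,N_{r-1}$.

We have $0\preceq S_r^2\preceq S_r\preceq H_r$ and $H_r(j,j)\le\sqrt K\,\mathbf 1_{A_r}(j)$. Thus the entries and row norms of $S_r$ are at most $\sqrt K$ in absolute value, and its rows outside $A_r$ vanish. Consequently $\|\Phi(j,\cdot)\|\le4$ for every $j$ and every outcome.

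Orthogonality of the increments gives $E\Phi_r^2\preceq K^{-1}\sum_t\mu_tEH_t$. The entries of the right side lie between $0$ and those of $o/K$. By (K1),

$$E\Phi_r^2\preceq\mathrm{Id},\qquad E\|\Phi_r(j,\cdot)\|^2\le1. \tag{8}$$

*Step 3: a lower bound on $\mathcal G(\Phi)$.* For any function $F$ of $N_1,\dots,N_{r-1}$, independence and (2) give

$$E[u_i\xi_rF]=\theta_{ir}E[u_iF],\qquad\theta_{ir}=e^{-\mu_r}(e^{\mu_ra_{ir}}-1)\in\big[\tfrac12\mu_ra_{ir},\ \mu_ra_{ir}\big]. \tag{9}$$

Fix $i$, and write $b=b(i)$ and $\kappa_i=\langle a_i,f_b\rangle\le\frac14$. The kernel $H_r$ dominates its rank-one summand indexed by $b$. The map $t\mapsto t/(1+t)$ is operator monotone, and $\|f_b^r\|\le1$. Therefore

$$q_i(S_r)\ge\tfrac12f_{br}\langle a_i,f_b^r\rangle^2 .$$

The two conditions defining $A_r$ give $\kappa_i-\langle a_i,f_b^r\rangle\le m_{ir}+t_{ir}$, where

$$m_{ir}=K^{-1/2}\sum_j\mu_ja_{ij}\,o(j,r),\qquad t_{ir}=\sum_j\mu_ja_{ij}f_{bj}\mathbf 1\{\|\Phi_{r-1}(j,\cdot)\|>3\}.$$

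By (8), $Et_{ir}\le\kappa_i/9$. Using $z^2\ge\kappa_i^2-2\kappa_i(\kappa_i-z)$, $Eu_i=1$ and $u_i\le2$, we get

$$E\big[u_i\langle a_i,f_b^r\rangle^2\big]\ge\kappa_i^2/2-m_{ir}.$$

Now $\sum_r\mu_ra_{ir}f_{br}=\kappa_i$ and $\sum_r\mu_ra_{ir}m_{ir}=\sqrt K\,q_i(o/K)$. With (9), this gives

$$\mathcal G(\Phi)\ge\frac1{8\sqrt K}\sum_i\bar w_i\kappa_i^3-\Gamma. \tag{10}$$

*Step 4: truncating the entries.* Let $v(j,l)=E[\Phi(j,l)^2]$ and $\chi(j,l)=\mathbf 1\{v(j,l)>1\}$. By (8), $\sum_l\mu_lv(j,l)\le1$. So (K1) applies, with bound $1$, to $\chi$ and to the entrywise product $(1-\chi)v$.

Write $\Phi=\Psi+\Theta_1+\Theta_2$, where $\Theta_1$ keeps the entries with $\chi=1$, and $\Theta_2$ keeps those with $\chi=0$ and absolute value above $1$. The entries of $\Psi$ are at most $1$ in absolute value, and its row norms are at most those of $\Phi$.

Recall that $a_i\ge0$. From (9), $|S_r(j,l)|\le\sqrt K$ and $\sum_r\theta_{ir}\le1$, we obtain

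$$\mathcal G(\Theta_1)\le\sum_i\bar w_iq_i(\chi)\le\Gamma .$$

Entrywise $E|\Theta_2|\le(1-\chi)v$, so $\mathcal G(\Theta_2)\le2\Gamma$.

The $\mu$-weighted absolute row sums of $\Theta_1$ are at most $4$, by Cauchy–Schwarz. Those of $\Theta_2$ are at most $\|\Phi(j,\cdot)\|^2\le16$. By the Schur test, $\|\Theta_1+\Theta_2\|_{\rm op}\le20$. Hence $\Psi^2\preceq2\Phi^2+800\,\mathrm{Id}$, and (8) and (K2) give $\|E\Psi^2\|_*\le802$.

*Step 5: truncating the spectrum.* Put $Q=\Psi(\mathrm{Id}+\Psi^2)^{-1}$. Then

$$\|Q\|_{\rm op}\le\tfrac12,\qquad Q^2\preceq\Psi^2,\qquad\Psi-Q=\Psi Q\Psi .$$

The row norms of $Q$ are thus at most $4$, and the entries of $\Psi Q\Psi$ are at most $4\cdot\frac12\cdot4=8$ in absolute value. So $\|Q\|_*\le9$ and $\mathcal G(Q)\le9\mathcal G^*$. Since $\Psi Q\Psi\preceq\Psi^2/2$ and $u_i\le2$,

$$\mathcal G(\Psi-Q)\le\sum_i\bar w_iq_i(E\Psi^2)\le802\,\Gamma .$$

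Combining these bounds with (10) gives

$$\frac1{8\sqrt K}\sum_i\bar w_i\kappa_i^3\le9\mathcal G^*+806\,\Gamma\le815\,\mathcal G^* .$$

Finally, $\bar w_i\ge w_i/e$ and $16\cdot815\cdot8e<10^6$, so Step 1 proves the lemma. ■

## References

[1] A.A. Ageev and M.I. Sviridenko, *Pipage rounding: a new method of constructing algorithms with proven performance guarantee*, Journal of Combinatorial Optimization, **8**, 2004, 307-328.

[2] A. Badanidiyuru, R. Kleinberg and H. Lee, *Approximating low-dimensional coverage problems*, Symposium on Computational Geometry, 2012; arXiv:1112.0689.

[3] K. Baliga, A. Xie and A. Byju, *Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly β\* ≈ 0.42944*, arXiv:2611.13575, 2026.

[4] B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer and J. Wright, *Beating the random assignment on constraint satisfaction problems of bounded degree*, arXiv:1505.03424, 2015.

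[5] S. Barman, O. Fawzi, S. Ghoshal and E. Gürpınar, *Tight approximation bounds for maximum multi-coverage*, Mathematical Programming, **192**, 2022, 443-476.

[6] S. Bhore, T.M. Chan and P. Manurangsi, *Approximation algorithms for geometric maximum coverage*, arXiv:2607.29160, 2026.

[7] R. Bollapragada, Y. Li and U.S. Rao, *Budget-constrained, capacitated hub location to maximize expected demand coverage in fixed-wireless telecommunication networks*, INFORMS Journal on Computing, **18**, 2006, 422-432. Statement numbers refer to the manuscript version.

[8] A. Ene and H.L. Nguyen, *A reduction for optimizing lattice submodular functions with diminishing returns*, arXiv:1606.08362, 2016.

[9] U. Feige, *A threshold of ln n for approximating set cover*, Journal of the ACM, **45**, 1998, 634-652.

[10] U. Feige, L. Lovász and P. Tetali, *Approximating min sum set cover*, Algorithmica, **40**, 2004, 219-234.

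[11] M. Feldman, Z. Nutov and E. Shoham, *Practical budgeted submodular maximization*, arXiv:2007.04937, 2020.

[12] U. Haagerup and M. Musat, *On the best constants in noncommutative Khintchine-type inequalities*, Journal of Functional Analysis, **250**, 2007, 588-624.

[13] Z. Jiang, S. Chen, H. Zhang, W. Yang and S. Chen, *Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization*, arXiv:2612.21633, 2026.

[14] S. Khuller, A. Moss and J. Naor, *The budgeted maximum coverage problem*, Information Processing Letters, **70**, 1999, 39-45.

[15] A. Kulik, R. Schwartz and H. Shachnai, *A refined analysis of submodular greedy*, arXiv:2102.12879, 2021.

[16] A. Kulik, H. Shachnai and T. Tamir, *Approximations for monotone and nonmonotone submodular maximization with knapsack constraints*, Mathematics of Operations Research, **38**, 2013, 729-739.

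[17] M. Sviridenko, *A note on maximizing a submodular set function subject to a knapsack constraint*, Operations Research Letters, **32**, 2004, 41-43.

[18] M. Sviridenko, J. Vondrák and J. Ward, *Optimal approximation for submodular and supermodular optimization with bounded curvature*, Mathematics of Operations Research, **42**, 2017, 1197-1218.
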